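# What Are the Signs Worth? Sign Recovery and Exact Risks in Signed Diverse Multiplex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper asks how much is lost when the edge signs are erased from the signed multiplex network of Pensky. For latent positions with a smooth positive density on the unit sphere, we show that, to first order, only the switching is lost, that is, one sign per node and one per layer. Consider a group of layers with $n$ nodes, latent dimension $K$ and total degrees of order $D$. From the unsigned network, a polynomial-time algorithm restores the signs of all but $(1+o(1))(K-1)n/(2\log D)$ of the roughly $nD$ edges, up to switching. The constant is optimal and does not depend on the latent density or the loading matrices. We also find the exact asymptotic risk of subspace estimation. It is the same with and without signs, and has order $1/(D\log D)$, below the order $1/D$ of existing spectral and likelihood-based guarantees. The degrees within a layer may diverge arbitrarily slowly.

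## I. Introduction

### A. The signed model and its multiplex version

In the Signed Generalized Random Dot Product Graph (**SGRDPG**) of Pensky [13], a symmetric low-rank matrix $P$ generates independent entries $A(i,j)\in\{0,1,-1\}$, $i<j$, by the rule

$$A(i,j)=\operatorname{sign}P(i,j)\ \text{ with probability }|P(i,j)|,\qquad A(i,j)=0\ \text{ otherwise}.\tag{1}$$

The diverse multiplex version (**DIMPLE-SGRDPG**) has $L$ such layers on the same $n$ nodes. An unknown function $s:[L]\to[M]$ divides them into groups, and

$$P^{(l)}=\rho\,X^{(m)}B_l\,(X^{(m)})^T,\qquad m=s(l).\tag{2}$$

Here the rows of $X^{(m)}\in\mathbb R^{n\times K_m}$ are the latent positions, the symmetric matrices $B_l$ may all differ, and $\rho=\rho_n$ is the sparsity factor.

### B. The value of the signs

One message of [13], supported by simulations and brain data, is that the signed adjacency tensor $\mathbf A$ yields better inference than the unsigned tensor $|\mathbf A|$. We ask how much of this advantage belongs to the data rather than to the algorithm. In particular, can erased signs be put back?

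Some loss is unavoidable. Negating a row of $X^{(m)}$ or a matrix $B_l$ does not change the law of $|\mathbf A|$. Within a group, these operations multiply $A^{(l)}(i,j)$ by $\sigma_i\sigma_j\tau_l$, where $\sigma_i,\tau_l=\pm1$. Following the terminology of signed graphs [19], we call them *switchings*.

Rule (1) suggests that little else may be lost. The edge probability vanishes exactly where the sign changes, so the boundary between positive and negative edges appears in $|\mathbf A|$ as a shortage of edges. An entry with $P(i,j)=\rho p$ carries Fisher information of order $\rho/|p|$ about $p$, and $1/|p|$ is not integrable at zero. It turns out that the missing edges locate the boundary more precisely than the signs do.

### C. Existing results and technical challenges

Let $D=n\rho L_m$ for a group of $L_m$ layers. When $n\rho/\log n\to\infty$, [13] obtains perfect clustering of layers and a squared subspace error $O(D^{-1}\log n+n^{-2})$. The sequel [14] clusters much sparser signed layers when $L$ is large. For binary layers with one common subspace, Zheng and Tang [20] obtain the order $1/D$. Agterberg [1] proves that the corresponding order is minimax under Gaussian noise. The one-step estimators of Xie and Xu [18], and of Xie and Huang [17] for dense multilayer models, attain oracle variances of the same order. These two papers assume that edge probabilities stay comparable to the overall density, which excludes the effect studied here. Work on sign prediction, such as [4], starts from partly observed signs.

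The rate $(N\log N)^{-1/2}$ is classical for the location of a density that vanishes linearly; see Woodroofe [16], Weiss and Wolfowitz [15], and [7]. This is the mechanism behind our logarithm. Two obstacles arise in a network. First, $|P^{(l)}|$ is not of low rank, so spectral embedding does not return the latent positions. Second, the informative entries for a node are those with $p$ close to zero, where the likelihood is most sensitive to errors in the positions of all other nodes.

We borrow sign imputation on fresh samples from phase retrieval [12] (its superlinear convergence in a related problem is shown in [6]), and a stability condition from [5]. Our identifiability lemma is a real, finite-dimensional form of Wigner's theorem; see [11]. The lower bounds use the Ziv–Zakai pairing [21], [2] and a chain-rule argument of the kind used in [3].

### D. Our contributions

1. We determine the optimal expected number of wrongly restored signs, $(1+o(1))(K_m-1)n/(2\log D)$. To the best of our knowledge, this problem has not been posed before.
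2. We find the optimal subspace risk, including its constant. It improves the order $1/D$ by the factor $\log D$ and, up to switching, is unchanged when the signs are erased.
3. We attain both bounds in polynomial time. The procedure includes perfect clustering of layers from $|\mathbf A|$ whenever $n\rho\to\infty$.

### E. Notations and organization of the paper

We write $\operatorname{avg}$ for an arithmetic mean, $\Phi$ for the standard normal distribution function, $Y^+$ for the pseudo-inverse and TV for the total variation distance. Scalar functions act on matrices entrywise. Constants $c,C>0$ depend only on the fixed quantities in the assumptions. All $o(\cdot)$ and $O(\cdot)$ terms refer to $n\to\infty$ and are uniform over nodes, layers and the matrices $B_l$.

Section II describes the algorithms, and Section III states the theorems. Proofs are in the Appendix.

## II. Clustering and estimation techniques

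### A. Network generation and assumptions

**A1.** The numbers $M$ and $K_m\ge2$ are fixed, and every group is nonempty.

**A2.** All latent positions are independent. The rows of $X^{(m)}$ have a fixed, positive, continuously differentiable density $f_m$ on the unit sphere of $\mathbb R^{K_m}$.

**A3.** Each $B_l$ is deterministic and lies in the set $\mathcal B$ of symmetric matrices with singular values in $[\underline c,\bar c]$. Here $0<\underline c\le1\le\bar c$ are fixed and $\rho\bar c\le1/2$.

**A4.** $L\le n^{\alpha}$ for a fixed $\alpha\in[0,1)$.

**A5.** $n\rho\to\infty$.

Assumption A2 covers the first generating mechanism of [13], normalized Gaussian vectors. Unit rows are also natural for correlation networks. The case $L=1$ is allowed. The algorithms use $M$, the dimension of each layer, and $\rho,\underline c,\bar c$. They do not use $s$, $f_m$ or $B_l$.

Except when discussing clustering, we fix one group and write $K,L,f,X$ for $K_m,L_m,f_m,X^{(m)}$. Let $\mathbb S$ be the unit sphere, let $x_i$ be the rows of $X$, viewed as columns, and put

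$$A_{ijl}=A^{(l)}(i,j),\quad p_{ijl}=x_i^TB_lx_j,\quad D=n\rho L,\quad\lambda=\log D,\quad\varepsilon=(D\lambda)^{-1/2}.$$

Each algorithm has an *unsigned version*, with $\phi(t)=|t|$ and $\mathfrak S=\{1,-1\}$, and a *signed version*, with $\phi(t)=t$ and $\mathfrak S=\{1\}$. Its input is $\phi(\mathbf A)$.

### B. The information carried by the missing edges

For $x\in\mathbb S$, let $\mu_{l,x}$ be the measure on $\{y\in\mathbb S:x^TB_ly=0\}$ with density $f(y)/\|B_lx\|$ relative to surface measure (counting measure if $K=2$). Define

$$J(x)=\operatorname{avg}_l\int B_lyy^TB_l\;\mu_{l,x}(dy).\tag{3}$$

The matrix $D\lambda J(x_i)$ will play the role of the Fisher information for $x_i$.

**Lemma 1.** *On $\{|x^TB_ly|\le\underline c/2\}$, the law of $y\sim f$ equals $\mu^t_{l,x}(dy)\,dt$, where $\mu^t_{l,x}$ is carried by $\{x^TB_ly=t\}$ and $\int\psi\,d\mu^t_{l,x}=\int\psi\,d\mu_{l,x}+O(|t|)$ for bounded Lipschitz $\psi$. In particular, $\mathbb P(|x^TB_ly|\le t)\le Ct$ for all $t>0$. Moreover, $J(x)x=0$, the other eigenvalues of $J(x)$ lie in $[c,C]$, and $J$ and $J^+$ have bounded continuous derivatives.*

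### C. The between-layer clustering algorithm

Let $V_0$ consist of the first $n_0=\lceil n/\log(n\rho)\rceil$ nodes. Put $d=\bar c\rho n_0$ and $k=\lceil\log\log d\rceil$; both diverge. Fix $k$-point grids in $\mathbb S$ and $\mathcal B$ whose mesh tends to zero as $k\to\infty$.

**Algorithm 1: The between-layer clustering.** Carry out Steps 1–3 for every layer.

1. Restrict the layer to $V_0$ and delete all edges at nodes with more than $20d$ edges, obtaining $A'$. Let $\widehat W$ be a best rank-$k$ approximation of $\phi(A')/\rho$.
2. Partition the rows of $\widehat W$ by a constant-factor approximation to $k$-means [8].
3. Minimize $\|\phi(\check X\check B\check X^T)-\widehat W\|_F$ over $\check B$ in the grid and over $\check X$ whose rows lie in the grid and are constant on each cluster. Call the result $(\check X_l,\check B_l)$.
4. Form $M$ groups by single linkage with the distances $n_0^{-1}\big\||\check X_l\check X_l^T|-|\check X_{l'}\check X_{l'}^T|\big\|_F$.

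Step 3 examines at most $k^{k+1}=o(n)$ candidates.

**Lemma 2.** *For every $q$, with probability $1-O(n^{-q})$, every layer admits an orthogonal matrix $\Omega$ and signs $\sigma_i,\tau\in\mathfrak S$ such that*

$$\operatorname{avg}_{i\in V_0}\|\sigma_i\check x_i-\Omega x_i\|^2=o(1),\qquad\|\tau\check B_l-\Omega B_l\Omega^T\|=o(1).$$

### D. Fitting latent positions in groups of layers

Given entries $A_a$, $a\in[N]$, and design vectors $\tilde z_a$, their *fit* is a minimizer of

$$\sum_a\big[\phi(A_a)/\rho-\phi(\vartheta^T\tilde z_a)\big]^2.\tag{4}$$

In the unsigned version it is found by solving one least squares problem for each cell of the arrangement of hyperplanes $\tilde z_a^\perp$. The dimension is fixed, so this takes polynomial time.

Let $T=\lceil\lambda\rceil+1$. Split the nodes outside $V_0$ deterministically into blocks $V_1,\dots,V_{T-1},V_c$ of size $\lceil n/\lambda^2\rceil$, a block $V_T$ of size $\lceil n/\lambda^6\rceil$, and a remainder $V_r$ of size $(1-o(1))n$. If a step below is undefined, the output is arbitrary.

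**Algorithm 2: The pilot estimator.**

1. For $j\in V_0$, take $\tilde x_j$ from $\check X_{l_0}$, where $l_0$ is the first layer of the group.
2. For $t=0,\dots,T$, do the following.
   - For each $l$, fit a symmetric $\tilde B_l$ to the entries of layer $l$ inside $V_t$, with design $(\tilde x_i\tilde x_j^T+\tilde x_j\tilde x_i^T)/2$. If $t=0$ and $l=l_0$, use $\check B_{l_0}$ instead.
   - Fit $\tilde x_i$ to the entries $A_{ijl}$, $j\in V_t$, $l\in[L]$, with design $\tilde B_l\tilde x_j$, and project it onto the ball of radius 3. Do this for $i\in V_{t+1}$ if $t<T$, and for all $i\notin V_{T-1}\cup V_T$ if $t=T$.
3. Find the symmetric $Q$ minimizing $\sum_{i\in V_c}(\tilde x_i^TQ\tilde x_i-1)^2$. Replace every $\tilde x_i$ by $Q^{1/2}\tilde x_i$.
4. Fit $\widehat B_l$ to the entries of layer $l$ inside $V_c$.

No entry between $V_r$ and $[n]\setminus V_T$ has been used so far. We need four further scales,

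$$\gamma=D^{-1/2-(1-\alpha)/5},\quad\delta_1=\lambda^2D^{-1/2},\quad\delta=\lambda^4D^{-1/2},\quad h=\lambda^8D^{-1/2},$$

which satisfy $\delta^2\ll\gamma\ll\varepsilon\ll\delta_1\ll\delta\ll h$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(D^{-q})$ for every $q$. Union bounds over $D^{O(1)}$ events, such as all layers of the group, preserve this property. For larger families we use Markov's inequality: if each event holds w.o.p., then w.o.p. all but a fraction $D^{-10}$ of them hold. We call $X$ *typical* if all blocks have the regularity properties in Lemma 5 of the Appendix. This is so w.o.p.

**Lemma 3.** *Condition on a typical $X$. There are a random orthogonal $\Omega$ and signs $\sigma_i,\tau_l\in\mathfrak S$ such that, after replacing $\tilde x_i$ by $\sigma_i\Omega^T\tilde x_i$ and $\widehat B_l$ by $\tau_l\Omega^T\widehat B_l\Omega$, each of the following holds w.o.p. for $e_i=\tilde x_i-x_i$.*

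*(a) $\max_l\|\widehat B_l-B_l\|\le C\gamma$ and $\max_i\|e_i\|\le C$.*

*(b) For any given $i$, $\|e_i\|\le C\delta$. If $i\in V_T$, then $\|e_i\|\le C\delta_1$.*

*(c) For any given matrices $\Gamma_j$, $j\in V_r$, determined by $X$ and of norm at most $D$,*

$$\|\operatorname{avg}\Gamma_je_j\|\le C\gamma\operatorname{avg}\|\Gamma_j\|+C\lambda\delta\Big(\frac{\operatorname{avg}\|\Gamma_j\|^2}{|V_r|}\Big)^{1/2}+\frac1D.\tag{5}$$

### E. Estimating subspaces and restoring signs

The last algorithm takes one Newton step, with the singular likelihood weight $1/t$ replaced by $w(t)=t/(t^2+h^2)$. It uses the new entries only through $|\mathbf A|$ in both versions.

**Algorithm 3: The final estimators.**

1. Put $u_i=\tilde x_i/\|\tilde x_i\|$. For $i\in V_T$, set $\hat x_i=u_i$.
2. For $i\notin V_T$, write $\tilde p=u_i^T\widehat B_l\tilde x_j$ and $\tilde g=(I-u_iu_i^T)\widehat B_l\tilde x_j$. Averaging over $j\in V_r\setminus\{i\}$ and $l\in[L]$, compute
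$$\widehat J_i=\operatorname{avg}|w(\tilde p)|\,\tilde g\tilde g^T,\qquad\widehat S_i=\operatorname{avg}w(\tilde p)\big(|A_{ijl}|/\rho-|\tilde p|\big)\tilde g.$$
Let $\hat x_i$ be the unit vector in the direction of $u_i+\widehat J_i^+\widehat S_i$.
3. Output an orthonormal basis $\widehat U$ of the column space of $\widehat X=[\hat x_1,\dots,\hat x_n]^T$, and the restored entries $\widehat A_{ijl}=|A_{ijl}|\operatorname{sign}(\hat x_i^T\widehat B_l\hat x_j)$.

Since $w$ is odd, Algorithm 3 commutes with the replacements in Lemma 3. We make them throughout its analysis.

**Lemma 4.** *Condition on a typical $X$, and let $i\notin V_T$. There are an event $\mathcal G_i$ of overwhelming probability and vectors $c_{ijl}$, both determined by $X$ and the entries used in Algorithms 1 and 2, with the following properties. Put*

$$\Xi_i=\sum_{j\in V_r\setminus\{i\}}\sum_lc_{ijl}\big(|A_{ijl}|-\rho|p_{ijl}|\big).$$

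*On $\mathcal G_i$, one has $\|c_{ijl}\|\le C\varepsilon|w(\tilde p)|=o(1)$, and the conditional covariance of $\Xi_i$ is $J(x_i)^++o(1)$. If also $\|\Xi_i\|\le\lambda^2$, which holds w.o.p., then*

$$\hat x_i-x_i=\varepsilon\,\Xi_i+o(\varepsilon).\tag{6}$$

## III. Theoretical analysis

### A. Error measures

The sign error in a group is the number of wrongly signed edges after the best switching:

$$R_{\rm sign}=\min_{\sigma\in\{\pm1\}^n,\ \tau\in\{\pm1\}^L}\#\{(i,j,l):i<j,\ A_{ijl}\ne0,\ \sigma_i\sigma_j\tau_l\widehat A_{ijl}\ne A_{ijl}\}.$$

For an orthonormal basis $U$ of the column space of $X$, put

$$R_U=\|\sin\Theta(\widehat U,U)\|_F^2,\qquad R_{U,\pm}=\min_{\sigma\in\{\pm1\}^n}\|\sin\Theta(\operatorname{diag}(\sigma)\widehat U,U)\|_F^2\le R_U.$$

Expectations are over both the positions and the edges.

### B. The accuracy of clustering and of sign recovery

**Theorem 1.** *Under A1–A5, either version of Algorithm 1 finds the true partition of the layers with probability $1-O(n^{-q})$ for every $q$.*

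**Theorem 2.** *Let A1–A5 hold.*

*(a) The unsigned version of Algorithms 1–3 satisfies*

$$\mathbb ER_{\rm sign}\le(1+o(1))\frac{(K-1)\,n}{2\log D}.$$

*(b) Every estimator based on $|\mathbf A|$, even one that knows $s$, $f$ and all $B_l$, satisfies*

$$\mathbb ER_{\rm sign}\ge(1-o(1))\frac{(K-1)\,n}{2\log D}.$$

Thus, after one switching, all but an expected fraction $O(1/\log D)$ of the nodes have every incident sign correct in every layer of the group. The proof also shows that an oracle which guesses each sign after seeing *all the other signs* makes asymptotically at least as many errors.

### C. The subspace fitting errors

For $x\sim f$, let $\Sigma=\mathbb Exx^T$ and $\Lambda=\mathbb E\operatorname{tr}(\Sigma^{-1}J(x)^+)$. By Lemma 1, $c\le\Lambda\le C$.

**Theorem 3.** *Let A1–A5 hold.*

*(a) The risk $\mathbb ER_U$ of the signed version of Algorithms 1–3, and the risk $\mathbb ER_{U,\pm}$ of the unsigned version, are both at most*

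$$\frac{\Lambda+o(1)}{D\log D}.$$

*(b) Every estimator based on the signed tensor $\mathbf A$, even one that knows $s$, $f$ and all $B_l$, satisfies*

$$\mathbb ER_U\ge\mathbb ER_{U,\pm}\ge\frac{\Lambda-o(1)}{D\log D}.$$

For example, if $K=3$, $f$ is uniform and $B_l^2=I$, then $J(x)=(I-xx^T)/4$ and $\Lambda=24$.

**Remark 1. Comparison with the experiments of [13].** Those experiments apply the same low-rank method to $\mathbf A$ and $|\mathbf A|$, and the simulated comparisons use Dirichlet or block model positions. They do not conflict with our theorems. In a block model the signs can be indispensable: if all block entries are $\pm1$, the unsigned layer is an Erdős–Rényi graph. Also, our $o(1)$ terms decay slowly, so signs may help considerably at moderate degrees. The block sizes above are chosen for the proofs and are not practical recommendations.

**Remark 2. The role of the sphere.** Since $J(x)x=0$, the logarithmic gain concerns the directions of the latent positions. Theorem 3 uses the fact that their lengths are known, and we do not claim its rate for unknown lengths.

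## Appendix. Proofs

We often use $D\le n^{1+\alpha}\le n^2$, which gives $\lambda\le2\log n$ and $nD^{-1/2}\ge n^{(1-\alpha)/2}$. Two bounded families of vectors are *$\eta$-close* if corresponding vectors are within distance $\eta$ for all but a fraction $\eta^2$ of the indices. Lemmas 5–8 are stated and proved in Part C.

### A. Proofs of Lemmas 1–4

**Proof of Lemma 1.** Put $b=B_lx/\|B_lx\|$ and write $y=rb+\sqrt{1-r^2}\,v$ with $v\in\mathbb S\cap b^\perp$. Then $dy=(1-r^2)^{(K-3)/2}dr\,dv$ and $x^TB_ly=\|B_lx\|r$. This gives the first two claims.

The matrix $B_l$ maps $b^\perp$ onto $x^\perp$, and $f$ is bounded above and below. This gives the eigenvalue bounds. Locally, $\mathbb S\cap b^\perp$ is the image of a fixed subsphere under a rotation depending smoothly on $b$, so $J$ has a bounded continuous derivative. The same follows for $J^+=(J+xx^T)^{-1}-xx^T$. ∎

**Proof of Lemma 2.** Condition on positions satisfying Lemma 5(i) on $V_0$. Let $W=(\phi(p_{ijl}))_{i,j\in V_0}$.

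If $a=\lceil n_0/d\rceil$ given nodes all have degree above $20d$, then at least $10ad$ edges touch them, while the expected number is at most $ad$. By Chernoff's inequality and a union bound, such a set exists with probability at most $(ed)^ae^{-10ad}\le e^{-n_0}$. Otherwise at most $n_0/d$ nodes are trimmed.

We use Theorem 2.1 of [9]. For an independent-edge graph on $n_0$ nodes with $d_*=n_0\max_{i,j}\mathbb EA(i,j)$, and any $r\ge1$, the following holds with probability at least $1-n_0^{-r}$. If the edges at any set of at most $10n_0/d_*$ nodes are deleted, and the resulting graph $A'$ has maximal degree $d'$, then $\|A'-\mathbb EA\|\le Cr^{3/2}(\sqrt{d_*}+\sqrt{d'})$.

Apply this with $r=d^{1/6}$ to the positive and the negative edges separately. In both cases $cd\le d_*\le d$. We obtain $\|E\|\le Cn_0d^{-1/4}$ for $E=\phi(A')/\rho-W$.

Rounding the positions to the grid gives a matrix $W_k$ with at most $k$ distinct rows and $\|W_k-W\|_F=o(n_0)$. By the optimality of $\widehat W$,

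$$\|\widehat W-W\|_F^2\le\|W_k-W\|_F^2+2\sqrt{2k}\,\|E\|\,\|\widehat W-W_k\|_F.$$

Hence $\|\widehat W-W\|_F=o(n_0)$, and the partition in Step 2 has cost $o(n_0^2)$.

In each cluster choose the node whose row of $W$ is nearest to the center, and let $i'$ be the chosen node in the cluster of $i$. Then $\sum_i\|W(i,:)-W(i',:)\|^2=o(n_0^2)$. Inequality (13) below, with design $B_lx_j$, gives $\operatorname{avg}_i\min_{\sigma\in\mathfrak S}\|x_i-\sigma x_{i'}\|^2=o(1)$. Rounding $x_{i'}$ and $B_l$ therefore gives a candidate in Step 3 with error $o(n_0)$. Consequently,

$$\operatorname{avg}_{i,j\in V_0}\big[\phi(\check x_i^T\check B_l\check x_j)-\phi(x_i^TB_lx_j)\big]^2=o(1).\tag{7}$$

Suppose that the conclusion of the lemma fails along a sequence of configurations satisfying Lemma 5(i) and (7). Pass to a subsequence on which $B_l$, $\check B_l$ and the empirical law of $(x_i,\check x_i)$ converge. The limit law has first marginal $f$, and by (7) its support satisfies the hypothesis of Lemma 6. That lemma and weak convergence give a contradiction. A union bound over the layers completes the proof. ∎

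Theorem 1 follows from Lemma 2 alone (see Part B), and all our losses are at most $n^3$. We may therefore analyze Algorithms 2 and 3 as if they were given the true groups. Given $X$, each fit then uses entries independent of its design.

**Proof of Lemma 3.** *Step 1: the recursion.* We show that, w.o.p. and after changes of signs in $\mathfrak S$, the estimates on $V_t$ at stage $t$ are $\eta_t$-close to $(H_tx_j)$ for a matrix $H_t$ with $\|H_t\|,\|H_t^{-1}\|\le2$. The proof of Lemma 2 gives this for $t=0$, with $H_0$ orthogonal and a deterministic $\eta_0=o(1)$. We may take $\eta_0\ge\delta_1$.

At stage $t$, regard $H_tx_i$ and $H_t^{-T}B_lH_t^{-1}$ as the true parameters; this leaves all $p_{ijl}$ unchanged. By Lemma 5, both kinds of true design satisfy (12), with constants independent of $t$.

A matrix fit has $N\rho\ge cn^2\rho\lambda^{-12}\ge cDn^{1-\alpha}\lambda^{-12}$. So Lemma 7 applies with $\kappa=\gamma$, and every $\tilde B_l$ has error $O(\eta_t)$ up to a sign in $\mathfrak S$. The design $\tilde B_l\tilde x_j$ is then $C\eta_t$-close to the true one, up to signs that do not affect (4). Lemma 7 gives, for each node $i$ being fitted, w.o.p.

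$$\sigma_i\tilde x_i=H_{t+1}x_i+\zeta_i+O(\eta_t^2+\kappa^2),\qquad\|\zeta_i\|\le C\kappa.\tag{8}$$

Here $\kappa=\delta_1$ for $t<T$ and $\kappa=\delta$ for $t=T$. The matrix $H_{t+1}=GH_t=H_t+O(\eta_t)$ is the same for all $i$, because the design is.

We may thus take $\eta_{t+1}=C(\eta_t^2+\delta_1)$ for $t<T$. It follows that $\eta_t\le2^{-t}\eta_0+C\delta_1$. Hence $\sum_t\eta_t=o(1)$, which maintains the bounds on $H_t$, and $\eta_{T-1},\eta_T\le C\delta_1$.

*Step 2: averaging.* Put $H=H_{T+1}$ and $e_i^0=\sigma_iH^{-1}\tilde x_i-x_i$, with $\sigma_i\in\mathfrak S$ minimizing the norm. For each $i\in V_{T-1}\cup V_T$, Step 1 gives $\|e_i^0\|\le C\delta_1$ w.o.p.

Condition on everything preceding the last round of position fits. The remaining $e_i^0$ are independent and bounded, and each is $O(\delta)$ w.o.p. Since $\mathbb E\zeta_i=0$ and $\mathbb E\|\zeta_i\|^2\le C$, (8) also gives $\|\mathbb Ee_i^0\|\le C\delta^2$.

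Truncate these vectors at $C\delta$. W.o.p. this changes at most a fraction $D^{-10}$ of them. Hoeffding's inequality now proves (5) for $e_j^0$, and likewise with $V_c$ in place of $V_r$. In particular, for bounded coefficients determined by $X$, w.o.p.

$$\operatorname{avg}_{i\in V_c}\Gamma_ie_i^0=O(\gamma),\qquad\operatorname{avg}_{i\in V_c}\|e_i^0\|^2=O(\delta^2).\tag{9}$$

*Step 3: calibration.* Put $\bar x_i=x_i+e_i^0$. The matrix $H^TQH-I$ is the coefficient in the regression of $-2x_i^Te_i^0-\|e_i^0\|^2$ on $\bar x_i\bar x_i^T$. The Gram operator of this regression is bounded below, by Lemma 5(i) and because $\mathbb E(x^TYx)^2>0$ for symmetric $Y\neq0$. So (9) gives $H^TQH=I+O(\gamma)$.

By polar decomposition, $Q^{1/2}H=\Omega(I+O(\gamma))$ with $\Omega$ orthogonal. Therefore $e_i=e_i^0+O(\gamma)$ for all $i$. This proves (b), (c) and the second part of (a).

Finally, apply Lemma 7 to Step 4 of the algorithm, with $\eta=C\delta$ and $\kappa=\gamma$. There,

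$$G-I=-\tilde S^{-1}\operatorname{avg}z_a(\tilde z_a-z_a)^T+O(\delta^2).$$

Up to $O(\delta^2)$, each entry of this average has the form $\operatorname{avg}_{i\in V_c}\Gamma_ie_i$ with bounded coefficients determined by $X$. Thus $G=I+O(\gamma)$ by (9), which proves (a). ∎

**Proof of Lemma 4.** Drop the index $i$, and write $z=B_lx_j$, $\tilde z=\widehat B_l\tilde x_j$, $p=x^Tz$ and $g=(I-xx^T)z$. Summing Lemma 5(ii) over dyadic scales gives

$$\operatorname{avg}(p^2+h^2)^{-1/2}\le C\lambda,\qquad\operatorname{avg}(p^2+h^2)^{-1}\le C/h.\tag{10}$$

Set $\Gamma_j=\operatorname{avg}_l|w(p)|\,gx^TB_l$ for $j\ne i$, and $\Gamma_i=0$. By (10), $\operatorname{avg}\|\Gamma_j\|\le C\lambda$ and $\operatorname{avg}\|\Gamma_j\|^2\le C/h$.

Let $\mathcal G_i$ be the event that Lemma 3(a) holds, that (5) holds for these $\Gamma_j$, and that $\|e_j\|\le C\delta$ for $j=i$ and for all but a fraction $D^{-10}$ of $V_r$. The exceptional $j$ contribute $O(D^{-9})$ to each average below, and we ignore them. For the other $j$, we have $|\tilde p-p|+\|\tilde g-g\|\le C\delta\ll h$. Since $|w'(t)|\le(t^2+h^2)^{-1}$,

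$$\big\||w(\tilde p)|\tilde g-|w(p)|g\big\|\le C\delta/(p^2+h^2).\tag{11}$$

By (10), (11) and Lemma 5(iii), $\widehat J=\lambda(J(x)+o(1))$. As $\widehat Ju=0$, it follows that $\lambda\widehat J^+=J(x)^++o(1)$.

Write $\widehat S=S_1+S_2$, where

$$S_1=\operatorname{avg}w(\tilde p)(|A_{ijl}|/\rho-|p|)\tilde g,\qquad S_2=\operatorname{avg}w(\tilde p)(|p|-|\tilde p|)\tilde g.$$

*The term $S_2$.* If $p\tilde p\ge0$, then $w(\tilde p)(|p|-|\tilde p|)=|w(\tilde p)|(p-\tilde p)$. Otherwise $|p|,|\tilde p|\le C\delta$. This concerns a fraction $O(\delta)$ of the terms, and there both sides are $O(\delta^2/h^2)$. Next, since $x$ and $u$ are unit vectors,

$$p-\tilde p=\tilde g^T(x-u)-x^T(\tilde z-z)+O(\delta^2),\qquad\tilde z-z=B_le_j+O(\gamma).$$

With (10) and (11), these relations give

$$\|S_2-\widehat J(x-u)\|\le C\|\operatorname{avg}\Gamma_je_j\|+C(\delta^2/h+\lambda\gamma).$$

By (5), the first term is $O(\lambda\gamma+\lambda\delta(nh)^{-1/2})$. Hence $S_2=\widehat J(x-u)+O(D^{-1/2})$, and

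$$u+\widehat J^+\widehat S=x+\widehat J^+S_1+O(\lambda^{-1}D^{-1/2}).$$

The remainder is $o(\varepsilon)$.

*The term $S_1$.* Put $\Xi=\widehat J^+S_1/\varepsilon$. This defines $c_{ijl}$ and gives the stated bound on it. From the definition of $w$,

$$\big|w(\tilde p)^2|p|(1-\rho|p|)-|w(\tilde p)|\big|\le C+Ch/(p^2+h^2).$$

By (10), $S_1$ has conditional covariance $(1+o(1))D^{-1}(\widehat J+O(1))$. So $\Xi$ has conditional covariance $J(x)^++o(1)$. Bernstein's inequality gives $\|\Xi\|\le\lambda^2$ w.o.p. In that case $\widehat J^+\widehat S$ is orthogonal to $u$ and has norm $O(\delta)$, so normalization changes the estimate by $O(\delta^2)$. ∎

### B. Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** By Lemma 2, the distances within a group are $o(1)$. For two different groups, Lemma 5(i) applies equally to the pairs $(x_i^{(m)},x_i^{(m')})$. The squared distance is therefore $\mathbb E(|x^Ty|-|x'^Ty'|)^2+o(1)$, where $x,y\sim f_m$ and $x',y'\sim f_{m'}$ are independent. This expectation is at least $\operatorname{Var}|x^Ty|>0$. ∎

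**Proof of Theorem 2.** Define

$$\nu_l(dx,dy)=f(x)dx\,\mu_{l,x}(dy),\qquad s_l^2(x,y)=y^TB_lJ(x)^+B_ly+x^TB_lJ(y)^+B_lx.$$

By Lemma 1, $s_l\le C$ everywhere and $s_l\ge c$ near $\{x^TB_ly=0\}$. The measure $\nu_l$ is symmetric in $(x,y)$, being the limit of $(2t)^{-1}\mathbf 1\{|x^TB_ly|\le t\}f(x)f(y)\,dx\,dy$ as $t\to0$. So (3) gives

$$\operatorname{avg}_l\int s_l^2\,d\nu_l=2\,\mathbb E\operatorname{tr}\big(J(x)^+J(x)\big)=2(K-1).$$

Since $\int_0^\infty2t\,\Phi(-t/s)\,dt=s^2/2$, we obtain

$$\binom n2\rho\varepsilon^2\sum_l\int\!\!\int_0^\infty2t\,\Phi(-t/s_l)\,dt\,d\nu_l=\frac{(K-1)(n-1)}{2\lambda}.\tag{$*$}$$

*Part (a).* Use the switching supplied by Lemma 3. Call $i\notin V_T$ good if $\mathcal G_i$ holds and $\|\Xi_i\|\le\lambda^2$. Call $i\in V_T$ good if Lemma 3(a),(b) hold for it. Given $X$, each total degree has second moment $O(D^2)$. By the Cauchy–Schwarz inequality, atypical $X$ and nodes that are not good contribute $o(n/\lambda)$ errors in expectation.

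An edge between good nodes can be wrong only if $|p_{ijl}|\le C\delta_1$. By Lemma 1, the expected number of such edges touching $V_T$ is at most $C|V_T|D\delta_1^2=O(n/\lambda^2)$.

Now let $i,j\notin V_T$. Let $Z$ be the sum $\Xi_i^TB_lx_j+\Xi_j^TB_lx_i$ with the terms involving $A_{ijl}$ deleted. On $\mathcal G_i\cap\mathcal G_j$ the deleted terms are $o(1)$. If both nodes are good, (6) gives

$$\hat x_i^T\widehat B_l\hat x_j-p_{ijl}=\varepsilon(Z+o(1)).$$

Condition on $X$ and the pilot data, and work on $\mathcal G_i\cap\mathcal G_j$. Then $Z$ is independent of $A_{ijl}$ and is a sum of independent centered terms of size $o(1)$. The sums $\Xi_i$ and $\Xi_j$ share only the entries $A_{ijl'}$. Their variance contribution is at most $CL\rho\varepsilon^2/h=C/(\lambda nh)=o(1)$. Hence $\operatorname{Var}Z=s_l^2(x_i,x_j)+o(1)$.

Put $t=|p_{ijl}|/\varepsilon$. An error requires $-Z\operatorname{sign}p_{ijl}\ge t-o(1)$. By the Berry–Esseen theorem, this has probability $\Phi(-t/s_l)+o(1)$ for bounded $t$. By Bernstein's inequality, its probability is at most $Ce^{-ct}$ for all $t$. These bounds depend only on $(x_i,x_j)$. Multiply them by $\mathbb E(|A_{ijl}|\mid X)=\rho\varepsilon t$, integrate using Lemma 1, and sum over the triples. The result is at most $1+o(1)$ times $(*)$.

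*Part (b), Step 1: one edge.* Fix $t_0$, and call a triple *critical* if $|p_{ijl}|\le t_0\varepsilon$. Consider any rule that guesses the sign of $A_{ijl}$ from all the other signed entries. Near $\{x^TB_ly=0\}$, define the tangent vector field

$$v(x,y)=s_l^{-2}\big(J(x)^+B_ly,\ J(y)^+B_lx\big).$$

It has a bounded derivative, and $x^TB_ly$ increases at unit speed along its flow $\Psi$. In time $O(\varepsilon)$ the flow changes the measure $f\otimes f$ by a factor $1+o(1)$. So, in the coordinates $(x_i,x_j)=\Psi_{t\varepsilon}(\xi)$ with $\xi\in\{x^TB_ly=0\}$ and $|t|\le t_0$, the law of the pair is $(1+o(1))\,\varepsilon\,dt\,\nu_l(d\xi)$.

For $t>0$, the points $\Psi_{t\varepsilon}(\xi)$ and $\Psi_{-t\varepsilon}(\xi)$ give the same edge probability $\rho t\varepsilon$ and opposite signs. Given the pair, $A_{ijl}$ is independent of the other entries. By Lemma 8, the error probabilities at the two points sum to at least $2\Phi(-t/s_l(\xi))-o(1)$. In view of $(*)$, any family of such rules errs in expectation on at least

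$$\big(1-\omega(t_0)-o(1)\big)\frac{(K-1)n}{2\lambda}\tag{$**$}$$

critical edges, where $\omega(t_0)\to0$ as $t_0\to\infty$.

*Step 2: removing the minimum over switchings.* We may assume that $\widehat A_{ijl}=\pm1$ on edges and that $\mathbb ER_{\rm sign}\le Kn$. Let $\pi^*$ be an optimal switching. Independently declare each triple visible or hidden with probability $1/2$, and let $\pi'$ minimize the number of errors on visible edges.

On a hidden edge, $\widehat{\mathbf A}$ switched by $\pi'$ is a rule of the kind in Step 1. Its expected number of errors on hidden critical edges is thus at least half of $(**)$. The expected number of hidden errors under $\pi^*$ is $\mathbb ER_{\rm sign}/2$. Let $F$ be the set of triples on which $\pi^*$ and $\pi'$ differ. It suffices to show that the expected number of critical edges in $F$ is $o(n/\lambda)$, and then let $t_0\to\infty$.

Every visible edge in $F$ is an error of $\pi^*$ or of $\pi'$, so there are at most $2R_{\rm sign}$ of them. There are at most $4^n$ possible sets $F$. By Chernoff's inequality, with probability at least $1-e^{-n}$ each of them contains at least $\frac14\sum_F\rho|p_{ijl}|-12n$ visible edges. Therefore $\mathbb E\sum_F\rho|p_{ijl}|\le Cn$. Let $\beta$ be the fraction of all triples that lie in $F$. Splitting at $|p_{ijl}|=D^{-1/2}$ and using Lemma 1, we get $\mathbb E\beta\le CD^{-1/2}$.

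Let $\bar\sigma$ and $\bar\tau$ be the mean node sign and mean layer sign of the product $\pi^*\pi'$. Then

$$1-2\beta=\bar\tau\,(n\bar\sigma^2-1)/(n-1).$$

If $\beta<1/4$, this forces $\bar\tau\ge1-2\beta$ and $|\bar\sigma|\ge1-2\beta$. Hence, for any value of $\beta$, the set $F$ is covered by at most $\beta n$ nodes and $4\beta L$ layers.

Let $N_i$ and $N^l$ count the critical edges at node $i$ and in layer $l$. Given either endpoint, a triple is a critical edge with probability $O(\rho\varepsilon^2)$. Two triples on distinct node pairs are therefore both critical edges with probability $O(\rho^2\varepsilon^4)$. For one node pair in two layers the bound is $O(\rho^2\varepsilon^3)$. Since $D\varepsilon^2\le1$, $L\rho\varepsilon\le1$ and $L\le n$, we obtain $\mathbb EN_i^2=O(1)$ and $\mathbb E(N^l)^2=O(n^2/L^2)$.

By the Cauchy–Schwarz inequality, the expected number of critical edges in $F$ is $O(n\sqrt{\mathbb E\beta})=O(nD^{-1/4})=o(n/\lambda)$. ∎

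**Proof of Theorem 3.** *Part (a).* For typical $X$, one has $X^TX/n=\Sigma+o(1)$. After the replacements in Lemma 3, the loss is at most

$$\|(\widehat X-X)(X^TX)^{-1/2}\|_F^2=(1+o(1))\operatorname{avg}_i\|\Sigma^{-1/2}(\hat x_i-x_i)\|^2.$$

In the signed version these replacements involve no switching. Each summand is bounded, so failures of w.o.p. events contribute $o(\varepsilon^2)$. The block $V_T$ contributes $O(\lambda^{-6}\delta_1^2)=o(\varepsilon^2)$. By Lemma 4, every other summand has expectation at most $\varepsilon^2(\Lambda+o(1))$.

*Part (b), Step 1: one node.* Let $a^T$ be a row of $\Sigma^{-1/2}$, let $s_a^2(x)=a^TJ(x)^+a$, and let $0<t\le t_0$. For an estimate $\hat x$, define the events

$$\mathcal E_0(x)=\{\min_{\sigma=\pm1}\|\sigma\hat x-x\|>1/4\},$$

$$\mathcal E_\pm(x)=\{\text{for some }\sigma=\pm1:\ \|\sigma\hat x-x\|\le1/4\ \text{ and }\pm a^T(\sigma\hat x-x)\ge t\varepsilon\},$$

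and the bounded loss

$$\ell(x,\hat x)=\sum_a\int_0^{t_0}2t\,(\mathbf 1_{\mathcal E_+}+\mathbf 1_{\mathcal E_-}+2\cdot\mathbf 1_{\mathcal E_0})\,dt.$$

For large $n$, we have $\varepsilon^2\ell\le\min_\sigma\|\Sigma^{-1/2}(\sigma\hat x-x)\|^2$.

Suppose that $\hat x$ is a randomized function of $\mathbf A$ and $(x_j)_{j\ne i}$. Fix $b>0$. Move each $x$ with $s_a(x)\ge b$ along the field $J^+a/s_a^2$ for time $2t\varepsilon$, reaching $x'$. Then $a^T(x'-x)=2t\varepsilon$, so one of the events $\mathcal E_+(x)\cup\mathcal E_0(x)$ and $\mathcal E_-(x')\cup\mathcal E_0(x')$ always occurs. By Lemma 8, their probabilities under $x_i=x$ and $x_i=x'$, respectively, sum to at least $2\Phi(-t/s_a(x))-o(1)$.

The map $x\mapsto x'$ preserves $f$ up to a factor $1+o(1)$. Integrate over $x$ and $t$, sum over $a$, and let $b\to0$. Since $\sum_as_a^2=\operatorname{tr}(\Sigma^{-1}J^+)$, this gives

$$\mathbb E\ell(x_i,\hat x)\ge\Lambda-\omega(t_0)-o(1),\qquad\omega(t_0)\to0\ \text{ as }t_0\to\infty.$$

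*Step 2: removing the alignment.* Regard any randomization of $\widehat U$ as part of $\mathbf A$. Let $\sigma$ attain $R_{U,\pm}$, and put $H=\widehat U^T\operatorname{diag}(\sigma)X$. Then

$$R_{U,\pm}=\|(X-\operatorname{diag}(\sigma)\widehat UH)(X^TX)^{-1/2}\|_F^2.$$

Round the entries of $H$ to multiples of $n^{-3}$, obtaining $\bar H$, and let $\hat x_i$ be the rows of $\widehat U\bar H$. Since $n^{-3}=o(\varepsilon^2)$, $X^TX/n\to\Sigma$ in probability and $\ell$ is bounded,

$$\varepsilon^{-2}\,\mathbb ER_{U,\pm}\ge\operatorname{avg}_i\mathbb E\ell(x_i,\hat x_i)-o(1).$$

As $\|H\|\le\sqrt n$, the matrix $\bar H$ takes $n^{O(1)}$ values. The chain rule for mutual information gives

$$\sum_iI(\bar H;x_i\mid\mathbf A,x_1,\dots,x_{i-1})=O(\log n).$$

In the $i$-th loss, replace $\bar H$ by a fresh draw from its conditional law given $(\mathbf A,x_1,\dots,x_{i-1})$. By Pinsker's inequality, this changes the average expected loss by $O(\sqrt{\log n/n})$. Step 1 applies to each of the resulting estimates. Letting $t_0\to\infty$ completes the proof. ∎

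### C. Proofs of supplementary statements

**Lemma 5.** *Let $V$ be a deterministic set of at least $n/\lambda^6$ nodes.*

*(i) With probability $1-O(n^{-q})$ for every $q$, the empirical law of $(x_j)_{j\in V}$ is within $o(1)$ of $f$ in the Wasserstein-1 distance. On this event, the designs $(x_j)$ and $((x_ix_j^T+x_jx_i^T)/2)_{i<j}$ satisfy the first condition in (12), the latter in the space of symmetric matrices.*

*(ii) W.o.p., $\operatorname{avg}_{j\in V}\mathbf 1\{|b^Tx_j|\le t\}\le Ct$ for all $b\in\mathbb S$ and $t\ge D^{-1/2}$.*

*(iii) W.o.p., uniformly in $x\in\mathbb S$, one has $\operatorname{avg}_{j\in V,\,l}|w(p)|gg^T=\lambda(J(x)+o(1))$, where $p=x^TB_lx_j$ and $g=(I-xx^T)B_lx_j$.*

**Proof.** (i) The expected distance tends to zero, and McDiarmid's inequality bounds the probability of a deviation $|V|^{-1/4}$ by $\exp(-c|V|^{1/2})$. A nonzero linear or bilinear form vanishes only on a null set. So the population versions of the averages in (12) are positive, and they are bounded below by compactness. The integrands are uniformly Lipschitz, which transfers the bound to the sample.

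(ii) Apply Lemma 1 and Chernoff's inequality for dyadic $t$ and for $b$ in a $D^{-1/2}$-net. There are $D^{O(1)}$ events, each failing with probability at most $\exp(-c|V|D^{-1/2})$.

(iii) By Lemma 1, the mean is $2\log(1/h)J(x)+O(1)$, and $2\log(1/h)\sim\lambda$. After averaging over $l$, the summands are independent, and their norms and second moments are $O(1/h)$. By Bernstein's inequality, a deviation larger than 1 has probability at most $Ce^{-c|V|h}$. The average is $O(D)$-Lipschitz in $x$, so a net of size $D^{O(1)}$ suffices. ∎

**Lemma 6.** *Let $B,\check B\in\mathcal B$, and let $\Gamma\subset\mathbb S\times\mathbb S$ project onto the first factor. Suppose that $\phi(\check x^T\check B\check y)=\phi(x^TBy)$ for all $(x,\check x),(y,\check y)\in\Gamma$. Then there are an orthogonal $\Omega$ and $\tau\in\mathfrak S$ such that $\tau\check B=\Omega B\Omega^T$ and $\check x\in\mathfrak S\,\Omega x$ on $\Gamma$.*

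**Proof.** We use a simple fact. Suppose that a relation $x\to\check x$ on a finite-dimensional space carries a nondegenerate bilinear form to another bilinear form, and that its domain spans the space. Then $\check x=Gx$ for an invertible linear map $G$. Indeed, choose a basis $y_a$ in the domain. Its Gram matrix is nonsingular, so the $\check y_a$ also form a basis, and the pairings with them determine $\check x$ linearly from $x$.

In the signed version, the fact applies directly, and $G$ is orthogonal because it preserves $\mathbb S$.

In the unsigned version, square the identity. Apply the fact to $xx^T\to\check x\check x^T$ and the form $\operatorname{tr}(YBY'B)$ on symmetric matrices. This gives $\check x\check x^T=\mathcal T(xx^T)$ with $\mathcal T$ linear. Choose $x_0$ with $x_0^TBx_0\ne0$, and a continuous branch of $\pm\check x$ near $x_0$. On a small neighborhood, $\tau\check x^T\check B\check y=x^TBy$ with a constant sign $\tau$. By the fact, $\check x=Gx$ there, and $\tau G^T\check BG=B$.

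The quadratic maps $\mathcal T(xx^T)$ and $Gxx^TG^T$ agree on an open subset of $\mathbb S$, hence everywhere. Taking traces shows that $G$ is orthogonal. ∎

**Lemma 7.** *Let $\theta,z_a,\tilde z_a$, $a\in[N]$, be bounded deterministic vectors of fixed dimension. Let $A_a$ be generated independently from $\rho\theta^Tz_a$ by rule (1). Assume that, for all unit $u,v$ and all $t\ge D^{-1/2}$,*

$$\operatorname{avg}|u^Tz_a||v^Tz_a|\ge c,\qquad\operatorname{avg}\mathbf 1\{|\theta^Tz_a|\le t\}\le Ct.\tag{12}$$

*Let $(\tilde z_a)$ be $\eta$-close to $(z_a)$, where $D^{-1/2}\le\eta=o(1)$, and let $\max(\lambda(N\rho)^{-1/2},D^{-1})\le\kappa=o(1)$. Put*

$$\tilde S=\operatorname{avg}\tilde z_a\tilde z_a^T,\quad G=\tilde S^{-1}\operatorname{avg}\tilde z_az_a^T,\quad\zeta=\tilde S^{-1}\operatorname{avg}(A_a/\rho-\theta^Tz_a)\tilde z_a.$$

*Then $G=I+O(\eta)$. W.o.p., $\|\zeta\|\le C\kappa$ and the fit (4) satisfies $\sigma\hat\theta=G\theta+\zeta+O(\eta^2+\kappa^2)$ for some $\sigma\in\mathfrak S$.*

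**Proof.** Since $\operatorname{avg}\|\tilde z_a-z_a\|=O(\eta)$, the first condition in (12) also holds for $\tilde z_a$. So $\tilde S\succeq cI$ and $G=I+O(\eta)$. Bernstein's inequality bounds $\zeta$, because $N\rho\kappa^2\ge\lambda^2$. In the signed version, $\hat\theta=G\theta+\zeta$ exactly.

Let $r(\vartheta)=\min_{\sigma\in\mathfrak S}\|\vartheta-\sigma\theta\|$. Any bounded design satisfying the first condition in (12) obeys

$$\operatorname{avg}\big[\phi(\vartheta^Tz_a)-\phi(\theta^Tz_a)\big]^2\ge c\,r(\vartheta)^2.\tag{13}$$

This is immediate in the signed version. In the unsigned version, take $u,v$ in the directions of $\vartheta-\theta$ and $\vartheta+\theta$. Then $\big||\vartheta^Tz|-|\theta^Tz|\big|=\min_\pm|(\vartheta\pm\theta)^Tz|\ge c\,r(\vartheta)|u^Tz||v^Tz|$, and Jensen's inequality gives (13).

Consider now the unsigned fit, and let $b_a=\pm1$ be the sign of $\hat\theta^T\tilde z_a$. The function $\sum_a(b_a|A_a|/\rho-\vartheta^T\tilde z_a)^2$ majorizes (4) and equals it at $\hat\theta$. Therefore

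$$\hat\theta=\tilde S^{-1}\operatorname{avg}b_a|A_a|\tilde z_a/\rho.\tag{14}$$

W.o.p. $\operatorname{avg}|A_a|/\rho\le C$, and then $\|\hat\theta\|\le C$.

Put $g_a(\vartheta)=|\vartheta^T\tilde z_a|-|\theta^T\tilde z_a|$ and $\xi_a=|A_a|/\rho-|\theta^Tz_a|$. Note that $|g_a(\vartheta)|\le Cr(\vartheta)$. Bernstein's inequality on a $\kappa^2$-net, which has size $D^{O(1)}$, gives w.o.p.

$$|\operatorname{avg}g_a(\vartheta)\xi_a|\le\kappa\,r(\vartheta)+C\kappa^2\qquad\text{for all }\|\vartheta\|\le C.$$

Compare (4) at $\hat\theta$ and at $\theta$, and use (13) for the design $\tilde z_a$. For $r=r(\hat\theta)$ this gives $cr^2\le C(\kappa r+\kappa^2+\eta r)$. After a change of sign, $\|\hat\theta-\theta\|\le C(\eta+\kappa)$.

Consequently, $b_a|A_a|\ne A_a$ only if $\|\tilde z_a-z_a\|>\eta$ or $|\theta^Tz_a|\le C(\eta+\kappa)$. This set of indices is deterministic. By (12) it contains at most $CN\rho(\eta+\kappa)^2$ edges in expectation, and by Chernoff's inequality also w.o.p. Substitution into (14) completes the proof. ∎

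**Lemma 8.** *Let $\mathbb P_x$ be the law of $(\mathbf A,(x_j)_{j\ne i})$ given $x_i=x$. If $x,x'\in\mathbb S$ and $x'=x+\varepsilon v+o(\varepsilon)$ with $v$ bounded, then, uniformly,*

$$1-\operatorname{TV}(\mathbb P_x,\mathbb P_{x'})=2\Phi(-\sqrt\Delta/2)+o(1),\qquad\Delta=v^TJ(x)v.$$

*If two nodes are moved in this way, the same holds with $\Delta$ equal to the sum of their two quadratic forms.*

**Proof.** Condition on the other positions. Write $p=x^TB_lx_j$, $p'=x'^TB_lx_j$ and $h_0=D^{-1/2}\lambda^{-1/4}$, so that $|p-p'|=O(\varepsilon)=o(h_0)$.

Under either law, the entries at $i$ with $|p|\le h_0$ contain $O(Dh_0^2)=o(1)$ edges in expectation. Discarding them changes the total variation distance by $o(1)$.

Each remaining entry has the same possible sign under both laws. Its likelihood ratio is $1+\xi$, where $\mathbb E\xi=0$ and $|\xi|\le C\varepsilon/h_0=o(1)$. Moreover,

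$$\sum\mathbb E\xi^2=\sum_{|p|>h_0}\frac{\rho(p'-p)^2}{|p|(1-\rho|p|)}.$$

By Lemma 1, the mean of this sum over the other positions is $2D\varepsilon^2\log(1/h_0)\,v^TJ(x)v+o(1)=\Delta+o(1)$. Its variance is $O(1/(nh_0))=o(1)$.

The log-likelihood ratio is $\sum\xi-\frac12\sum\xi^2+o_P(1)$, which is asymptotically $N(-\Delta/2,\Delta)$ by Lindeberg's theorem (see, e.g., [10]). The claim follows because $1-\operatorname{TV}$ is the expected minimum of 1 and the likelihood ratio.

For two nodes, the entries joining them contribute $O(L\rho\varepsilon)=o(1)$ to the total variation distance. All other entries are conditionally independent, so the two sums add. ∎
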